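# The Price of Affine Invariance for Incremental Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Average Newton method (SAN) is designed to need no tuning, yet it adds an identity matrix to each sampled Hessian and so depends on the choice of coordinates. We determine the cost of removing this dependence. For a sum of $n$ smooth and strongly convex terms with condition number $\kappa$, the oracle complexity of affine invariant methods is, up to logarithms,
$$n+\kappa\min\{\sqrt n,\ \kappa^{1/4}\}.$$
The lower bound holds for randomized methods with unlimited memory and derivatives of every order. The matching method evaluates one Hessian, and costs $\mathcal O(d)$ per query on regularized generalized linear models. When $\kappa\approx n$, the best invariant method needs about $n^{1/4}$ passes over the data, whereas SVRG needs a constant number.

## 1 Introduction

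We study the finite sum problem
$$\min_{w\in\mathbb R^d} f(w):=\frac1n\sum_{i=1}^nf_i(w).$$
First order methods for this problem are sensitive to how the features are scaled and correlated. Newton's method is not, because it is *affine invariant*: a change of variables only relabels its iterates.

Chen, Yuan, Garrigos and Gower (2022) sought an incremental second order method that is cheap and needs no knowledge of the problem. Their method, SAN, moves along
$$-\big(\mathbf I_d+\nabla^2f_j(w)\big)^{-1}\big(\nabla f_j(w)-\alpha_j\big).$$
This direction comes from a projection that measures $w$ in the Hessian metric and the auxiliary variable $\alpha_j$ in the Euclidean one. The matrix $\mathbf I_d$ is therefore a parameter, which the user sets by choosing coordinates. The competing method SNM (Rodomanov and Kropotov, 2016; Kovalev et al., 2019) has no such parameter. Could $\mathbf I_d$ be replaced, at no loss, by something computed from the Hessians?

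> **Objective.** Find the number of data accesses needed by the best affine invariant method.

If a Euclidean norm is given in which the terms have condition number $\kappa$, then SVRG (Johnson and Zhang, 2013) needs $\mathcal O(n+\kappa)$ accesses for a fixed accuracy. Katyusha (Allen-Zhu, 2017) needs $\mathcal O(n+\sqrt{n\kappa})$. This is optimal for gradient and proximal oracles (Woodworth and Srebro, 2016). It is also optimal for a restricted class of second order methods, by a result of Arjevani and Shamir (2017), which is the closest work to ours. Recent second order bounds for convex finite sums (Tsedenov and Kovalev, 2026; Zhang et al., 2026) likewise take the norm as given.

Less is known about invariant methods. Damped Newton needs $\mathcal O(n\kappa^2)$ accesses (Karimireddy et al., 2018). Variance reduced methods can be preconditioned with sampled Hessians (Dereziński, 2022; Frangella et al., 2023), and running Katyusha in the metric of one Hessian gives $\mathcal O(n+\sqrt n\,\kappa)$. At $\kappa\approx n$, the bounds we know of thus leave a gap between $n$ and $n^{3/2}$. Neither end is correct.

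Our contributions are as follows.

- We prove a lower bound of order $n+\kappa\min\{\sqrt n,\kappa^{1/4}\}$ for every affine invariant method. It covers SNM with any step sizes, and any version of SAN in which $\mathbf I_d$ is replaced by a combination of observed Hessians.
- We give an invariant method that attains this bound up to logarithms. It uses one Hessian, so further Hessians and higher derivatives save at most logarithmic factors in the worst case.

Section 2 presents the model and the method, and Section 3 the complexity theory. We use the regularity assumption of the main theorem of Chen et al. (2022).

> **Assumption 1.1.** Each $f_i$ is $C^2$, and $\mu\mathbf I\preceq\nabla^2f_i(w)\preceq L\mathbf I$ for all $w$. We write $\kappa=L/\mu$ and take $\kappa\ge50$.

## 2 Affine invariant methods

### 2.1 The oracle model

A method starts from $w^0$ and makes $T$ adaptive, possibly random, queries $(j,w)$. Each query returns $f_j(w)$ and all the derivatives of $f_j$ that exist at $w$. The method then outputs $\hat w$. It has *accuracy* $\varepsilon$ if
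$$\mathbb E f(\hat w)-\min f\le\varepsilon\,\big(f(w^0)-\min f\big).$$

> **Definition 2.1.** A method is *affine invariant* if, for every invertible affine map $\varphi$, its output on $(f_i\circ\varphi)_i$ started from $\varphi^{-1}(w^0)$ has the law of $\varphi^{-1}(\hat w)$.
>
> We denote by $\mathcal N(n,\kappa,\varepsilon)$ the least $T$ such that, in every dimension, some invariant method has accuracy $\varepsilon$ on all problems satisfying Assumption 1.1.

Call a problem *$\kappa$-conditioned* if there is a matrix $\mathbf M\succ0$, not given to the method, such that
$$\mathbf M\preceq\nabla^2f_i(w)\preceq\kappa\mathbf M\qquad\text{for all }i,w.\tag{1}$$
Composition with $\sqrt\mu\,\mathbf M^{-1/2}$ turns (1) into Assumption 1.1. Hence an invariant method with accuracy $\varepsilon$ under Assumption 1.1 has accuracy $\varepsilon$ on every $\kappa$-conditioned problem.

### 2.2 An invariant method with a single Hessian

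Let $\mathbf B=\nabla^2f_1(w^0)$, so that $\mathbf M\preceq\mathbf B\preceq\kappa\mathbf M$. In the metric $\mathbf B$ the condition number can be $\kappa^2$. We therefore use this metric only on small subproblems, which we solve with the *base method* of Lemma A.1. We reach these subproblems through reductions that use no metric.

Write $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$. Let $F=h+g$, where $g$ is an average of terms $g_i$. A *corrected sample of size $m$ at $x$* is
$$F_S(u)=h(u)+g_S(u)+\langle\nabla g(x)-\nabla g_S(x),u\rangle,\tag{2}$$
where $g_S$ averages $m$ terms drawn uniformly with replacement.

> **Algorithm 1.** If $n\le\sqrt\kappa$, apply the base method to $f$. Otherwise run the following nested loops. Each loop computes its minimizer approximately by calling the next one, started from its current value of the variable being minimized.
>
> 1. **Sample.** To minimize $f$, move $w$ to the minimizer of a corrected sample $F$ of size $\lceil160\kappa\rceil$ at $w$, with $h=0$. This $F$ is an average of terms $F_i$ that satisfy (1).
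> 2. **Pivot.** To minimize $F$, draw $j$ uniformly, set $h=D_{F_j}(\cdot,x)$, and move $x$ to the minimizer of $G=4F+h$.
> 3. **Contract.** To minimize $G$, set $\tau=\kappa^{-1/4}$, start from $z=x$, and iterate
> $$z^+=\arg\min\Psi,\qquad x^+=(1-\tau)x+\tau z^+,$$
> $$\Psi(u)=4F\big((1-\tau)x+\tau u\big)+\tau h(u)+(1-\tau)D_h(u,z).$$
> 4. **Sample again.** To minimize $\Psi$, form a corrected sample of size $\lceil640\sqrt\kappa\rceil$ at the current point, sampling only the first term of $\Psi$. Minimize it with the base method.

The loop lengths depend only on $\kappa$ and $\varepsilon$, and are given in Appendix A.

The ingredients have precedents. The correction (2) and the use of part of the data as a Bregman reference come from DANE and statistical preconditioning (Shamir et al., 2014; Hendrikx et al., 2020). Step 3 is the contracting proximal step of Doikov and Nesterov (2020). The gain comes from sampling again after the contraction, when $\sqrt\kappa$ terms suffice instead of $\kappa$.

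**Generalized Linear Models.** Each gradient query is accompanied by one solve with the fixed matrix $\mathbf B$ and, on average, a constant number of vector operations. For a generalized linear model with a separable regularizer whose Hessian is positive definite, $\mathbf B$ is diagonal plus rank one. The cost per query is then $\mathcal O(d)$, as for SAN.

## 3 Complexity of affine invariant methods

### 3.1 Matching upper and lower bounds

Let $\Gamma=\kappa\min\{\sqrt n,\kappa^{1/4}\}$ and $0<\varepsilon\le10^{-3}$. The constants $c,C>0$ below are absolute.

> **Theorem 3.1.** Algorithm 1 is affine invariant. It has accuracy $\varepsilon$ on every $\kappa$-conditioned problem after at most $C(n+\Gamma\log^C\kappa)\log(1/\varepsilon)$ queries.

> **Theorem 3.2.** Any method, invariant or not, that has accuracy $\varepsilon$ on all $\kappa$-conditioned $C^\infty$ problems in all dimensions needs at least $c\,(n+\Gamma\log(1/\varepsilon))$ queries.

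By Section 2.1, these theorems give
$$\boxed{\,c\Big(n+\Gamma\log\frac1\varepsilon\Big)\le\mathcal N(n,\kappa,\varepsilon)\le C\big(n+\Gamma\log^C\kappa\big)\log\frac1\varepsilon.\,}$$

*Table 1: Queries needed for a fixed accuracy under Assumption 1.1, up to logarithms.*

| Regime | SVRG | Katyusha | Best invariant method |
|---|---|---|---|
| $\kappa\le n^{4/5}$ | $n$ | $n$ | $n$ |
| $n^{4/5}\le\kappa\le n$ | $n$ | $n$ | $\kappa^{5/4}$ |
| $n\le\kappa\le n^2$ | $\kappa$ | $\sqrt{n\kappa}$ | $\kappa^{5/4}$ |
| $n^2\le\kappa$ | $\kappa$ | $\sqrt{n\kappa}$ | $\sqrt n\,\kappa$ |

Invariance is essentially free up to $\kappa=n^{4/5}$. The L2-regularized experiments of Chen et al. (2022) have $\kappa\approx n$. In that regime, a method can match the worst-case guarantee of SVRG only by relying on the given coordinates, as SAN does through $\mathbf I_d$.

> **Remark 3.3 (unknown $\kappa$).** Given a budget $T$, share it among runs of Algorithm 1 with guesses $2,4,8,\dots\le T$ for $\kappa$, and return the output with the smallest value of $f$. This method is invariant, needs no constant of the problem, and loses a further factor $\mathcal O(\log T)$.

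### 3.2 The hard problem

We use a chain of variables, called *posts*, with a weak regularizer of order $1/\kappa$. Consecutive posts are joined by a link of stiffness about $\kappa$, which belongs to a random fraction $1/m$ of the terms. The solution then spreads over about $\kappa/\sqrt m$ posts.

Condition (1) forces every other term to contain a weak copy of each link, and this copy would reveal the next post. We hide it by realizing it as a *wire* of $m$ short links, which must be discovered one at a time. Wires are compatible with (1) up to $m\approx\sqrt\kappa$. Each post thus costs about $m=\min\{n,\sqrt\kappa\}$ queries, for a total of $\kappa\sqrt m$.

Randomly assigned links and locally flattened Hessians appear in Arjevani and Shamir (2017). The random rotation argument follows Woodworth and Srebro (2016).

## 4 Conclusion

We determined the complexity of affine invariant finite sum minimization up to logarithms, for all $n$ and $\kappa\ge50$. Some questions remain open.

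- Our hard problems have very large dimension and large third derivatives. The price of invariance may be lower in moderate dimension, or for logistic regression.
- Algorithm 1 has nested loops and large constants, and we have not tested it numerically. A single-loop method with the same rate would be of practical interest.

## References

- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
- Y. Arjevani, O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017.
- J. Chen, R. Yuan, G. Garrigos, R. M. Gower. SAN: Stochastic Average Newton algorithm for minimizing finite sums. AISTATS, 2022.
- M. Dereziński. Stochastic variance-reduced Newton. arXiv:2206.02702, 2022.
- N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. SIAM J. Optim., 2020.
- Z. Frangella, P. Rathore, S. Zhao, M. Udell. PROMISE. arXiv:2309.02014, 2023.
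- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
- Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. COLT, 2022.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
- D. Kovalev, K. Mishchenko, P. Richtárik. Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates. arXiv:1912.01597, 2019.
- A. Rodomanov, D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. ICML, 2016.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
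- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- A. Tsedenov, D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495, 2026.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- X. Zhang, L. Chen, Z. Li, J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.
- K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. AISTATS, 2019.

# Appendix

Appendix A proves the upper bound and Appendix B the lower bound. Notation is local to each of them, and we take $w^0=0$ in both.

## A Proof of Theorem 3.1

Unless stated otherwise, norms, smoothness and strong convexity refer to the metric $\mathbf M$ of (1), and $\|\cdot\|_*$ is the dual norm. We write $x^*$ for the minimizer of the problem under discussion. The notation $\tilde{\mathcal O}$ hides powers of $\log\kappa$.

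A *solver* maps any point $x$ to a random point $x'$ with $\mathbb E\|x'-x^*\|^2\le\frac12\|x-x^*\|^2$. Its *cost* is its number of queries. Repeating it $\lceil\log_2(1/\xi)\rceil$ times replaces $\frac12$ by $\xi$.

### A.1 The base method

The following rate is due to Jin et al. (2022). To make the iteration explicit, we prove it for a nonuniform version of the method of Zhou et al. (2019). In this lemma, norms and gradients refer to an arbitrary inner product.

> **Lemma A.1.** Consider $\sum_{i=1}^rg_i+\frac\lambda2\|\cdot\|^2$, with $g_i$ convex and $L_i$-smooth. Set
> $$\rho^{-1}=2\sum_i\big(1+\sqrt{L_i/\lambda}\big),\quad p_i=2\rho\big(1+\sqrt{L_i/\lambda}\big),\quad\omega_i=\rho/p_i,\quad\gamma=\rho/\lambda.$$
> Start from $\phi_i=x^0$ for all $i$. At each step let $y_i=\omega_ix+(1-\omega_i)\phi_i$ and $\delta_i=\nabla g_i(y_i)-\nabla g_i(\phi_i)$. Draw $j,l$ independently from $p$ and update
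> $$v=\frac{\delta_j}{p_j}+\sum_i\nabla g_i(\phi_i),\qquad x^+=\frac{x-\gamma v}{1+\rho},\qquad\phi_l^+=\omega_lx^++(1-\omega_l)\phi_l.$$
> Then $\mathbb E\|x^k-x^*\|^2\le(1-\rho)^k\big(1+\sum_iL_i/\lambda\big)\|x^0-x^*\|^2$.

*Proof.* Replacing $g_i$ by $D_{g_i}(\cdot,x^*)$ and moving the origin to $x^*$ leaves the iteration unchanged. So assume $x^*=0$ and $g_i\ge g_i(0)=0$. Note that $\omega_i\le\frac12$ and $L_i\omega_i\le p_i/(4\gamma)$.

Combine the inequalities
$$g_i(\phi_i)\ge g_i(y_i)+\langle\nabla g_i(y_i),\phi_i-y_i\rangle+\frac{\|\delta_i\|^2}{2L_i},\qquad0\ge g_i(y_i)-\langle\nabla g_i(y_i),y_i\rangle$$
with weights $1-\omega_i$ and $\omega_i$. Writing $e=x^+-x$ and using smoothness at $y_i$, we obtain
$$A_i:=\frac{g_i(y_i+\omega_ie)-(1-\omega_i)g_i(\phi_i)}{\omega_i}\le\langle\nabla g_i(y_i),x^+\rangle+\frac{p_i\|e\|^2}{8\gamma}-\frac{\gamma\|\delta_i\|^2}{p_i}.$$
Let $\bar v=\mathbb Ev=\sum_i\nabla g_i(y_i)$. Then
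$$\mathbb E\langle\bar v-v,x^+\rangle=\mathbb E\langle\bar v-v,e\rangle\le\gamma\sum_i\frac{\|\delta_i\|^2}{p_i}+\frac{\mathbb E\|e\|^2}{4\gamma},$$
$$2\gamma\langle v,x^+\rangle=\|x\|^2-(1+2\rho)\|x^+\|^2-\|e\|^2.$$
Hence $2\gamma\,\mathbb E\sum_iA_i\le\|x\|^2-(1+2\rho)\mathbb E\|x^+\|^2$.

Moreover $\mathbb Eg_i(\phi_i^+)=(1-\rho)g_i(\phi_i)+\rho\,\mathbb EA_i$. Since $(1-\rho)(1+2\rho)\ge1$, the potential $\sum_ig_i(\phi_i)+\frac\lambda2(1+2\rho)\|x\|^2$ contracts by $1-\rho$ in expectation. The claim follows. ∎

Now suppose that $c_i\mathbf M\preceq\nabla^2g_i\preceq L_i\mathbf M$, where $c_i\ge0$, $\sum c_i=1$ and $\sum L_i\le5\kappa$. The function $g_i-\frac{c_i}{2\kappa}\|\cdot\|_{\mathbf B}^2$ is convex and $L_i$-smooth in the metric $\mathbf B$. Apply Lemma A.1 in that metric with $\lambda=1/\kappa$. Each step makes two queries, and the two squared norms differ by a factor of at most $\kappa$. We get a solver for $\sum g_i$ of cost
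$$\tilde{\mathcal O}\Big(r+\sqrt\kappa\sum_i\sqrt{L_i}\Big).\tag{3}$$

### A.2 Three reductions

The first reduction uses the replace-one stability argument of Shalev-Shwartz et al. (2010).

> **Lemma A.2.** In (2), let $h$ be convex and each $g_i$ convex and $\beta$-smooth. Suppose that every $F_S$ is $1$-strongly convex, and that $m\ge160\beta$. Then $\hat x=\arg\min F_S$ satisfies $\mathbb E\Delta(\hat x)\le\frac14\Delta(x)$, where $\Delta=F-\min F$.

*Proof.* Let $\ell_i=g_i-g-\langle\nabla g_i(x)-\nabla g(x),\cdot\rangle$. These functions average to zero and have $\beta$-Lipschitz gradients. For $S=(i_1,\dots,i_m)$ we have $F_S=F+\frac1m\sum_r\ell_{i_r}$. From $\|\nabla g_i(u)-\nabla g_i(x^*)\|_*^2\le2\beta D_{g_i}(u,x^*)$ and $D_g(u,x^*)\le\Delta(u)$ we get
$$\mathbb E_i\|\nabla\ell_i(u)\|_*^2\le\mathbb E_i\|\nabla g_i(u)-\nabla g_i(x)\|_*^2\le4\beta\big(\Delta(u)+\Delta(x)\big).$$

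Replace $i_1$ by an independent copy $i'$, and call the new minimizer $\hat x'$. Put
$$a=\|\nabla\ell_{i_1}(\hat x')\|_*,\qquad b=\|\nabla\ell_{i'}(\hat x)\|_*,\qquad e=\|\hat x-\hat x'\|.$$
In both $a$ and $b$ the index is independent of the point. Therefore $\sigma^2:=\mathbb Ea^2=\mathbb Eb^2\le4\beta(\mathbb E\Delta(\hat x)+\Delta(x))$. Strong convexity gives $e\le\|\nabla F_S(\hat x')\|_*\le(a+b+\beta e)/m$, so $e\le2(a+b)/m$.

Finally, $\mathbb EF_S(\hat x)\le\mathbb EF_S(x^*)=\min F$ and $\mathbb E\ell_{i_1}(\hat x')=0$. By symmetry of the sample,
$$\mathbb E\Delta(\hat x)\le\mathbb E\big[\ell_{i_1}(\hat x')-\ell_{i_1}(\hat x)\big]\le\mathbb E\Big[ae+\frac\beta2e^2\Big]\le\frac{8\sigma^2}m\le\frac{\mathbb E\Delta(\hat x)+\Delta(x)}5.\qquad∎$$

> **Lemma A.3.** An exact pivot step satisfies $\mathbb ED_F(x^*,x^+)\le\frac14D_F(x^*,x)$, where $x^*=\arg\min F$.

*Proof.* Since $h$ is convex and nonnegative, and $F(x^+)\ge F(x^*)$,
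$$4D_F(x^*,x^+)\le D_G(x^*,x^+)=G(x^*)-G(x^+)\le h(x^*)=D_{F_j}(x^*,x).$$
Average over $j$. ∎

> **Lemma A.4.** An exact contraction step multiplies $G(x)-G(x^*)+D_h(x^*,z)$ by at most $1-\tau$, where $x^*=\arg\min G$.

*Proof.* The function $\Psi-h$ is convex, so $\Psi(z^+)+D_h(x^*,z^+)\le\Psi(x^*)$. By convexity of $F$, this gives
$$4F(x^+)+\tau h(z^+)+D_h(x^*,z^+)\le4(1-\tau)F(x)+\tau G(x^*)+(1-\tau)D_h(x^*,z).$$
Add $(1-\tau)h(x)$ to both sides and use $h(x^+)\le(1-\tau)h(x)+\tau h(z^+)$. ∎

### A.3 Inexact steps and total cost

Each of Lemmas A.2–A.4 has a state $s$, equal to $x$ or $(x,z)$, with target $s^*$ equal to $x^*$ or $(x^*,x^*)$. Each gives a potential $\Phi$ with $\mathbb E\Phi(s^+)\le(1-\theta)\Phi(s)$, where $\theta\in\{\frac34,\tau\}$.

The functions defining these potentials in Algorithm 1 are $1$-strongly convex and $\Lambda$-smooth, with $\Lambda=5\kappa$. Consequently
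$$\tfrac12\|s-s^*\|^2\le\Phi(s)\le\tfrac\Lambda2\|s-s^*\|^2,$$
$$\Phi(s')\le\Phi(s)+\Lambda\|s-s^*\|\|s'-s\|+\tfrac\Lambda2\|s'-s\|^2.$$
For the Bregman terms, the last bound follows from
$$D_h(x^*,z')-D_h(x^*,z)=D_h(z,z')+\langle\nabla h(z)-\nabla h(z'),x^*-z\rangle.$$

Solve the subproblem with reduction factor $\xi\le1$, starting from the current point, and call the resulting state $s'$. Then $\mathbb E\|s'-s^+\|^2\le2\xi\,\mathbb E\|s-s^+\|^2\le16\xi\,\Phi(s)$. By Cauchy–Schwarz,
$$\mathbb E\Phi(s')\le\big(1-\theta+14\Lambda\sqrt\xi\big)\Phi(s).$$
We choose $\xi=(\theta/(28\Lambda))^2$, which gives the rate $1-\theta/2$ and takes $\mathcal O(\log\kappa)$ calls to the inner solver. Running $\lceil2\theta^{-1}\log(2\Lambda)\rceil$ such steps gives a solver for the outer problem. This fixes the lengths of loops 2–4.

Suppose $n>\sqrt\kappa$. We count queries from the inside out.

- The sampled terms of $\Psi$ are $\beta$-smooth, with $\beta=4\tau^2\kappa=4\sqrt\kappa$. The rest of $\Psi$ is $h$ plus an affine function.
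- A corrected sample in loop 4 thus has one summand with $(c_i,L_i)=(1,\kappa)$, and $m=\lceil160\beta\rceil$ summands with $(c_i,L_i)=(0,\beta/m)$. By (3) it has a solver of cost $\tilde{\mathcal O}(\kappa+m\sqrt\kappa)=\tilde{\mathcal O}(\kappa)$.
- Forming this sample costs $\mathcal O(\kappa)$, so $\Psi$ has a solver of cost $\tilde{\mathcal O}(\kappa)$.
- Hence $G$, and then $F$, have solvers of cost $\tilde{\mathcal O}(\kappa/\tau)=\tilde{\mathcal O}(\kappa^{5/4})$.
- A step of loop 1 costs $n+\tilde{\mathcal O}(\kappa^{5/4})$ and multiplies $\mathbb Ef-\min f$ by at most $5/8$. So $\mathcal O(\log(1/\varepsilon))$ steps suffice.

If $n\le\sqrt\kappa$, apply (3) to $g_i=f_i/n$, with $c_i=1/n$ and $L_i=\kappa/n$. This gives a solver of cost $\tilde{\mathcal O}(\sqrt n\,\kappa)$, which we call $\mathcal O(\log(\kappa/\varepsilon))$ times.

In both cases, every point computed is $w^0$ plus a linear combination of vectors $\mathbf B^{-1}\nabla f_i(w)$ at earlier queries. The coefficients depend only on $n$, $\kappa$, $\varepsilon$ and the random indices. Under a change of variables with linear part $\mathbf A$, these vectors are multiplied by $\mathbf A^{-1}$. The method is therefore affine invariant. ∎

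## B Proof of Theorem 3.2

Norms are now Euclidean. Fix a method with $T$ queries and accuracy $\varepsilon$.

We first show that $T>n/2$. In dimension one, let $f_i(w)=\frac12w^2-\varsigma nw\,\mathbb 1_{i=i_0}$, where the index $i_0$ and the sign $\varsigma$ are uniform. If $T\le n/2$, then $i_0$ is never queried with probability at least $\frac12$. On that event $\hat w$ is independent of the minimizer $\varsigma$, which forces $\varepsilon\ge\frac12$.

For the main term, set
$$K=\frac\kappa{50},\qquad m=\min\{n,\lfloor\sqrt K\rfloor\},\qquad p=\frac{\lceil n/m\rceil}n\in\Big[\frac1m,\frac2m\Big],\qquad a=1+pK.$$
Define $\vartheta>0$ by $2\cosh\vartheta-2=1/(aK)$, so that $\vartheta\le\sqrt m/K\le1$. Let
$$N_0=\lfloor8T/m\rfloor+1,\qquad N=N_0+\lceil1/\vartheta\rceil,\qquad D=Nm.$$
Below, $C$ denotes constants that depend only on these parameters. In particular they do not depend on $d$.

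### B.1 A family of quadratic forms with a common metric

Let $u_0,\dots,u_D\in\mathbb R^d$ be orthonormal, and let $J_0,\dots,J_{N-1}\subset\{1,\dots,n\}$ have size $pn$. Write $y_s=\langle u_s,w\rangle$. Put $x_s=y_s$ if $m$ divides $s$, and $x_s=\sqrt m\,y_s$ otherwise. Set $x_{D+1}=0$. The posts are $z_k=x_{km}$, for $0\le k\le N$.

For $0\le t\le D+1$, define
$$R_t=\|w\|^2-\sum_{s<t}y_s^2,\qquad S_t=\frac1K\sum_{km<t}z_k^2,\qquad E_t=m\sum_{s<\min\{t,D\}}(x_s-x_{s+1})^2,$$
$$Q_t^i=R_t+S_t+E_t+x_t^2+K\sum_{k<N:\ km<t,\ i\in J_k}(z_k-z_{k+1})^2.$$
The form $Q_t^i$ is the curvature that $f_i$ will display when $t$ coordinates have been discovered. Note that $Q_t^i-Q_{t+1}^i$ is a quadratic form in $y_t,\dots,y_D$ alone.

With $E=E_{D+1}$ and $P=\sum_{k<N}(z_k-z_{k+1})^2$, the hidden metric is
$$\mathcal M=\frac{\|w\|^2+E}K+P.$$

> **Lemma B.1.** For all $i$ and $t$, we have $\frac1{10}\mathcal M\le Q_t^i\le3K\mathcal M$.

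*Proof.* Let $E_t^k$ be the part of $E_t$ with $km\le s<(k+1)m$. By Cauchy–Schwarz,
$$(z_k-x_s)^2\le E_t^k\qquad\text{for }km\le s\le\min\{t,(k+1)m,D\}.\tag{4}$$
The upper bound follows from $R_t+S_t\le\|w\|^2$, from $E_t\le E$, and from $x_t^2\le2\|w\|^2+2E$.

For the lower bound we treat the three parts of $\mathcal M$ in turn. If $s<t$ lies strictly between $km$ and $(k+1)m$, then (4) gives $y_s^2\le(2z_k^2+2E_t^k)/m$. Summing,
$$\|w\|^2/K\le R_t+3S_t+2E_t.$$
Next, $E-E_t\le4m\sum_{s\ge t}x_s^2\le4m^2R_t$. Since $m^2\le K$,
$$E/K\le E_t+4R_t.$$
Finally, $(z_k-z_{k+1})^2$ is at most

- $E_t^k$, if $(k+1)m\le t$;
- $2z_k^2+2z_{k+1}^2$, if $km\ge t$;
- $3E_t^k+3x_t^2+3z_{k+1}^2$, if $km<t<(k+1)m$.

Hence $P\le3E_t+3x_t^2+5R_t$. The three bounds add up to $\mathcal M\le10Q_t^i$. ∎

### B.2 Gluing the forms into smooth functions

Fix a smooth nonincreasing $\psi$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. For a small $\eta\in(0,1)$, let
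$$\delta=\frac{e^{-1/\eta}}{2\sqrt{D+1}},\qquad\nu(v)=v^2\chi(v/\delta),\qquad\varrho=\sqrt{1+\|w\|^2},$$
$$\sigma_t=\sum_{s=t}^D\nu(y_s/\varrho),\qquad\theta_t=\psi(\eta\log\sigma_t),$$
with $\theta_t=1$ where $\sigma_t=0$. The functions $\theta_t$ are smooth. With $\theta_{-1}=0$, they satisfy $\theta_{-1}\le\theta_0\le\dots\le\theta_{D+1}=1$. Define
$$\begin{aligned}f_i&=-y_0+\frac12\sum_{t=0}^{D+1}(\theta_t-\theta_{t-1})Q_t^i\\&=-y_0+\frac12Q_{D+1}^i+\frac12\sum_{t=0}^D\theta_t\,(Q_t^i-Q_{t+1}^i).\end{aligned}\tag{5}$$

> **Lemma B.2.** For all small $\eta$, independently of $d$, the problem (5) is $\kappa$-conditioned, and $|f_i+y_0-\frac12Q_{D+1}^i|\le C\eta\varrho^2$.

*Proof.* Let $r_t^2=\sum_{s=t}^Dy_s^2$. By the choice of $\delta$,
$$\sigma_t\le r_t^2/\varrho^2\le\sigma_t+e^{-2/\eta}.\tag{6}$$
Uniformly in $\delta$, we have $|\nu'(v)|\le C|v|$ and $|\nu''|\le C$. Also $\|\nabla(y_s/\varrho)\|\le2/\varrho$ and $\|\nabla^2(y_s/\varrho)\|\le6/\varrho^2$. Thus $\|\nabla\sigma_t\|\le Cr_t/\varrho^2$ and $\|\nabla^2\sigma_t\|\le C/\varrho^2$.

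The function $\theta_t$ is locally constant where $\sigma_t<e^{-2/\eta}$. Elsewhere (6) gives $\sigma_t\ge r_t^2/(2\varrho^2)$, and so
$$\|\nabla\theta_t\|\le C\eta/r_t,\qquad\|\nabla^2\theta_t\|\le C\eta/r_t^2.$$
The form $q=Q_t^i-Q_{t+1}^i$ satisfies $|q|\le Cr_t^2$ and $\|\nabla q\|\le Cr_t$. Hence $\|\nabla^2(\theta_tq)-\theta_t\nabla^2q\|\le C\eta$ everywhere.

By (5), $\nabla^2f_i$ is therefore within $C\eta$ of a convex combination of the matrices of the forms $Q_t^i$. Since $\mathcal M\ge\|w\|^2/K$, Lemma B.1 places it between $\mathcal M/11$ and $4K\mathcal M$ for small $\eta$. As $44K\le\kappa$, condition (1) holds.

For the second claim, (6) shows that $\theta_t\ne0$ implies $r_t^2\le2e^{-1/\eta}\varrho^2$. ∎

Call $w$ *$t$-quiet* if $|y_s|<\delta\varrho$ for all $t\le s\le D$.

> **Lemma B.3.** For all small $\eta$, independently of $d$, every $N_0m$-quiet point satisfies
> $$f(w)-\min f\ge\tfrac16e^{-2N_0\vartheta}\big(f(0)-\min f\big).$$

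*Proof.* By Lemma B.2, $f$ is within $C\eta\varrho^2$ of the quadratic
$$F=-z_0+\tfrac12\big(R_{D+1}+S_{D+1}+E+pKP\big).$$
Minimizing over everything except the posts leaves $-z_0+\frac a2P+\frac1{2K}\sum z_k^2$. The stationarity equations give
$$z_k^*\propto\cosh\big((N+\tfrac12-k)\vartheta\big),\qquad\sum_kz_k^*=K.$$
In particular $z_0^*e^{-k\vartheta}\le z_k^*\le2z_0^*e^{-k\vartheta}$. The initial gap of $F$ is $\Delta=z_0^*/2=\frac{z_0^*}{2K}\sum_kz_k^*$. Since $(N-N_0)\vartheta\ge1$, summing the geometric series gives
$$G_0:=\frac1{2K}\sum_{k\ge N_0}(z_k^*)^2\ge\frac{1-e^{-2}}{2(1+e^{-\vartheta})}\,e^{-2N_0\vartheta}\Delta\ge\frac15e^{-2N_0\vartheta}\Delta.$$

Let $G=F(w)-\min F$. The function $F$ is $\frac1{10K}$-strongly convex and $\|\nabla F(0)\|=1$, so $\varrho^2\le C(1+G)$. Hence $|f-F|\le C\eta(1+G)$, and $|\min f-\min F|\le C\eta$ for small $\eta$.

We also have $G\ge\frac1{2K}\sum_k(z_k-z_k^*)^2$. At an $N_0m$-quiet point this yields $\sqrt G\ge\sqrt{G_0}-C\delta\sqrt{1+G}$. As $\eta\to0$, we obtain $f(w)-\min f\ge G_0-o(1)$ uniformly over such points, while $f(0)-\min f=\Delta+o(1)$. ∎

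Fix $\eta$ so that both lemmas hold.

### B.3 The method discovers the chain slowly

Take $d\ge D+10(T+1)(D+1)/\delta^2$. Draw the frame $(u_s)$ and the sets $J_k$ uniformly and independently.

Let $f_i^{[t]}$ be given by (5) after deleting all terms with $s\ge t$ from the sums $\sigma_0,\dots,\sigma_D$. It has two properties.

1. It equals $f_i$ in a neighborhood of every $t$-quiet point.
2. It involves only the forms $Q_0^i,\dots,Q_t^i$. Suppose $km<t\le(k+1)m$. Then it depends only on $u_0,\dots,u_t$, on which of $J_0,\dots,J_k$ contain $i$, and, if $i\in J_k$, on $u_{(k+1)m}$.

We simulate the method using a counter $t$, initially equal to $1$. The simulation is in *phase $k$* while $km<t\le(k+1)m$. A query $(j,w)$ is answered with the derivatives of $f_j^{[t]}$. The counter then moves to $(k+1)m+1$ if $j\in J_k$, and to $t+1$ otherwise. It stops at $D+1$.

By property 2, at any time the transcript and the counter are determined by the method's randomness, the sets $J_k$, and the disclosed vectors $u_0,\dots,u_{t-1}$.

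**The simulation is faithful.** Conditionally on these data, each undisclosed $u_s$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. For the next query, or for the output, Markov's inequality gives
$$\mathbb P\big(|y_s|\ge\delta\varrho\big)\le\frac1{\delta^2(d-D)}.$$
By a union bound, with probability at least $9/10$ all $T$ queries and the output are quiet for the counter at their time. On this event, property 1 shows that the simulation coincides with the true run.

**The counter is slow.** Extend the simulation with arbitrary queries after the first $T$. The set $J_k$ is independent of the frame, of the method's randomness, and of $J_0,\dots,J_{k-1}$. These data determine the run before phase $k$. They also determine the first $\lfloor m/4\rfloor$ indices that would be queried in phase $k$ if none of them belonged to $J_k$.

The set $J_k$ contains one of those indices with probability at most $p\lfloor m/4\rfloor\le\frac12$. So, conditionally on the earlier phases, phase $k$ lasts more than $m/4$ queries with probability at least $\frac12$.

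By comparison with a binomial variable, with probability at least $\frac12$ this happens for at least half of the first $N_0$ phases. These phases then take more than $N_0m/8>T$ queries, so $t\le N_0m$ when the method stops.

**Conclusion.** With probability at least $\frac12-\frac1{10}=\frac25$, the true output is $N_0m$-quiet. Lemma B.3 and $\vartheta\le\sqrt m/K\le1$ give
$$\varepsilon\ge\frac1{15}e^{-2N_0\vartheta}\ge\frac1{111}\exp\Big(-\frac{16T}{K\sqrt m}\Big).$$
Therefore
$$T\ge\frac{K\sqrt m}{16}\log\frac1{111\,\varepsilon}.$$
Since $m\ge\min\{n,\sqrt K/2\}$ and $\varepsilon\le10^{-3}$, the right-hand side is at least $c\,\Gamma\log(1/\varepsilon)$. Together with $T>n/2$, this proves the theorem. ∎
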